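\documentclass[11pt,reqno]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\usepackage{fullpage}
\usepackage{hyperref}

\allowdisplaybreaks
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\title{Multistage Group Partition Testing beyond Nested Strategies:\\ Sharp Worst-Case Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multistage group partition testing, $d$ defectives must be found among $n$ items in $s$ stages, and the pools of each stage must be disjoint. Li's nested strategy of 1962 uses about $ds(n/d)^{1/s}$ tests. We determine the deterministic worst-case optimum over all strategies, up to a factor $1+o(1)$, whenever $d$, $s$ and $n/d$ tend to infinity. It agrees with the counting bound. If moreover $s=o(\log(n/d))$, it is asymptotic to $e^{-1}ds(n/d)^{1/s}$, so Li's strategy loses a factor $e$. We also find the size of the second-order term: for $n\geq d^{s+1}$ and $s\geq\ln^4d$, the optimum exceeds $e^{-1}ds(n/d)^{1/s}$ by a relative amount $(\ln d)^{-1+o(1)}$ as $d\to\infty$. The lower bound comes from an adversary that forces defectives into common pools, and randomized strategies can beat it in expectation.
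\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction and Results Review}

Group testing, introduced by Dorfman \cite{dorfman}, is the task of finding a few defective items in a large population by testing pools. A pool is positive if it contains a defective and negative otherwise. The book of Du and Hwang \cite{duhwang} covers the combinatorial theory, where tests are counted in the worst case, and the survey of Aldridge et al.\ \cite{ajs} covers the probabilistic theory. Our subject is the worst case.

A multistage strategy performs its tests in stages, and chooses the pools of a stage from the outcomes of the earlier ones. If the items are indivisible objects, simultaneous pools have to be disjoint. The resulting model is called multistage group partition testing (MSGPT). We write $T_d(n,s)$ for the least worst-case number of tests with which a deterministic strategy in this model finds $d$ defectives among $n$ items in $s$ stages, and we put
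\[
q=\Bigl(\frac nd\Bigr)^{1/s}.
\]

The classical strategy is due to Li \cite{li}. It splits the items into $dq$ pools and then keeps splitting every positive pool into $q$ parts, so it uses about $dsq$ tests. Damaschke et al.\ \cite{dmt} showed that $dsq$ is the right order of magnitude. Gajpal et al.\ \cite{gajpal} treated $d=1$ by dynamic programming. Shao \cite{shao}, whose paper is our starting point, solved the cases $d=1$ and $s=2$, and located the optimum between $\lceil dsq\rceil$ and $\lceil dsq\rceil+1$ for large $n$. His lower bound takes the cost of $d$ positive pools to be the sum of $d$ one-defective costs. We therefore read it as a result on \emph{nested} strategies, which never mix items from different positive pools. The model itself only asks for disjointness, and this leaves the question whether mixing helps.

The same gap is known in a related model, where every item may take part in at most $s$ tests and adaptivity is unlimited. The constraint was introduced by Gandikota et al.\ \cite{ggjz}. For $s=o(\log(n/d))$, Tan and Scarlett \cite{tanscarlett} and Gebhard et al.\ \cite{gebhard} gave a counting bound of about $dsq/e$ and an algorithm with about $dsq$ tests.

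We show that mixing helps, and determine by how much.

\begin{enumerate}
\item \emph{Leading term} (Theorems \ref{thm:upper} and \ref{thm:main}). Let $\phi(q)=\log_2q$ for $q\leq4$, and for $q\geq4$ let $\phi(q)$ be the root $x\geq2$ of $x^x/(x-1)^{x-1}=q$. If $d$, $s$ and $n/d$ tend to infinity, at any relative speed, then
\[
T_d(n,s)=(1+o(1))\,ds\,\phi(q).
\]
When also $q\to\infty$, this is $(1+o(1))\,dsq/e$. In that range it closes the gap of \cite{tanscarlett,gebhard} as well, with zero error and only $s$ stages.

\item \emph{Second-order term} (Theorems \ref{thm:lower} and \ref{thm:main}). If $d$ is large, $s\geq\ln^4d$ and $n\geq d^{s+1}$, then for an absolute constant $C$,
\[
\frac{dsq}{e}\Bigl(1+\frac1{1200\ln d}\Bigr)\leq T_d(n,s)\leq\frac{dsq}{e}\Bigl(1+\frac{C(\ln\ln d)^3}{\ln d}\Bigr).
\]
This excess belongs to the worst case. For fixed $d$ and $s\geq d^2$ and for large $n$, a randomized strategy that never errs has a relative excess of only $O(\ln d/d)$ in expectation (Proposition \ref{prop:random}).

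\item \emph{Small parameters} (Proposition \ref{prop:small}). For every $d\geq2$ and $s\geq3$, and every even integer $q$, one can save $q/2$ tests over Li's strategy. So the estimate $dsq+O(1)$ fails for unrestricted strategies outside the two cases that are solved exactly in \cite{shao}.
\end{enumerate}

Shao quotes from \cite{dmt} the lower bound $(1-o(1))(d-1)s\bigl(n/(d-1)\bigr)^{1/s}$ for $d=o(n^{1/s})$. We have not checked its hypotheses against the original. By Theorem \ref{thm:upper}, it cannot hold for all strategies with disjoint pools when $d$ and $s$ are large. The order of magnitude is not affected.

Our methods have relatives in information theory. A stage is one use of the union channel of Chang and Wolf \cite{changwolf}: each defective sends the name of its pool, and the receiver sees the set of names. The idea of accepting ambiguous outputs and resolving them later through feedback goes back to Gaarder and Wolf \cite{gaarderwolf} and Cover and Leung \cite{coverleung}. For two senders, the channel with feedback was studied by Vinck et al.\ \cite{vhp} with small error, and by Dueck \cite{dueck} and Jiang et al.\ \cite{jpv} with zero error. There each sender can read the other's input from the output. With many senders this is no longer possible, and we coordinate them by a fixed combinatorial schedule instead.

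Section 2 fixes notation and recalls the counting bound. Section 3 gives a simple non-nested strategy. Section 4 contains the general upper and lower bounds, and Section 5 lists open questions. The technical proofs are in the appendices.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries and Notations}

We use the following conventions for the $(n,d,s)$ problem.
\begin{enumerate}
\item Exactly $d$ of the $n$ items are defective, and tests make no errors. A strategy has at most $s$ stages, and its outcomes must determine the defective set.
\item The pools of one stage are pairwise disjoint and otherwise arbitrary. Empty pools are not tested. Strategies are deterministic, except in Proposition \ref{prop:random}.
\item As in \cite{shao}, an \emph{average $m$-partition} divides a set into $m$ parts whose sizes differ by at most one. We allow empty parts.
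\item We write $[m]=\{1,\dots,m\}$ and $q=(n/d)^{1/s}$. The constants in $O(\cdot)$ are absolute.
\end{enumerate}

For $x\geq2$ let $\beta(x)=x^x/(x-1)^{x-1}$. The ratio $\beta(x)/x=(1+\frac1{x-1})^{x-1}$ increases from $2$ to $e$, and $\beta(x)/(x-1)=(1+\frac1{x-1})^x\geq e$. Hence
\begin{equation}\label{eq:beta}
\max\{2x,\;e(x-1)\}\leq\beta(x)\leq ex .
\end{equation}
On $[4,\infty)$ the function $\phi$ is the inverse of $\beta$, so
\begin{equation}\label{eq:phi}
\frac qe\leq\phi(q)\leq\min\Bigl\{\frac q2,\;\frac qe+1\Bigr\}\qquad(q\geq4).
\end{equation}
The next lemma is the usual counting bound; compare \cite{tanscarlett,gebhard}.

\begin{lemma}\label{lem:count}
For all $n\geq d\geq1$ and $s\geq1$ we have $T_d(n,s)\geq ds\,\phi(q)$.
\end{lemma}
\begin{proof}
Let $T=T_d(n,s)$. Write the outcomes of an optimal strategy as a binary word, padded with zeros to length $T$. Different defective sets give different words, and every word has at most $ds$ ones. Thus
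\[
q^{ds}\leq\binom nd\leq\sum_{i\leq ds}\binom Ti .
\]
The last sum is at most $2^T$ if $T\leq2ds$, and at most $\beta(T/ds)^{ds}$ if $T\geq2ds$. In both cases $\phi(q)\leq T/ds$.
\end{proof}

The proof only uses that each item is tested at most $s$ times, so the bound also holds for fully adaptive strategies with this property.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A Non-Nested Strategy for \texorpdfstring{$d\geq2$}{d>=2} and \texorpdfstring{$s\geq3$}{s>=3}}

\begin{proposition}\label{prop:small}
If $d\geq2$, $s\geq3$ and $q$ is a positive even integer, then $T_d(dq^s,s)\leq dsq-q/2$.
\end{proposition}
\begin{proof}
Follow Li's strategy for $s-2$ stages. The positive pools then have size $q^2$. If there are fewer than $d$ of them, continue with Li's strategy, which saves at least $q$ tests in the next stage.

Otherwise each positive pool holds exactly one defective. Choose two of them, $G$ and $G'$, and treat the others as Li does. Cut $G$ and $G'$ into parts $G_a$ and $G'_a$ of size $q/2$, where $a\in[2q]$, and test the $2q$ pools $G_a\cup G'_a$. If only one is positive, test its $q$ items singly in the last stage.

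Suppose that two pools $a\neq a'$ are positive. The two defectives lie either in $G_a$ and $G'_{a'}$, or in $G_{a'}$ and $G'_a$. In the last stage, test the $q$ items of $G_a\cup G_{a'}$ singly, and test $q/2$ pairs that match $G'_a$ with $G'_{a'}$. The single tests find the defective of $G$ and show which alternative holds. The positive pair then gives the defective of $G'$. The last stage uses at most $3q/2$ tests on $G\cup G'$, instead of $2q$.
\end{proof}

An idealized example shows how a much larger saving arises. It serves only as motivation. Take $b=\binom{2k}k$ groups with one defective each, and index them by the $k$-subsets $A$ of $[2k]$. Give every item two digits from $[b]$, and suppose that no two defectives agree in either digit. In stage $\ell\in[2k]$, pool the items of the groups with $\ell\in A$ by their first digit, and pool the remaining items by their second digit. The stages in which a digit value is positive spell out the group whose defective has this value. So $2k$ stages with two pools per group shrink every group by a factor $b^2=4^{2k-o(k)}$. Nested halving would give $2^{2k}$. With $r$ digits in place of two, the factor per stage approaches $\beta(r)$ in place of $r$.

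In the worst case both assumptions of the example fail. A constant fraction of the defectives may share digit values, and a group may hold many defectives. The next section deals with both difficulties, and shows that the first one has an unavoidable cost.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Estimates of General \texorpdfstring{$T_d(n,s)$}{Td(n,s)}}

\subsection{The Batch Procedure}

Let $q\geq4$, and let $k\geq k_0$ be an integer, where $k_0$ is a sufficiently large absolute constant. Define
\begin{gather*}
x=\phi(q)\Bigl(1+\frac{6\ln k}k\Bigr),\qquad Q=\Bigl\lceil\frac xk\Bigr\rceil,\qquad\kappa=\frac xQ,\qquad r=\lceil\kappa\rceil,\qquad L=rk,\qquad\lambda=\lceil\kappa k\rceil,\\
b=\Bigl\lceil\frac1{2r}\binom L\lambda\binom\lambda k\Bigr\rceil,\qquad w=\Bigl\lceil\frac bk\Bigr\rceil,\qquad M=Q\Bigl\lfloor\frac1{2r}\binom\lambda k\Bigr\rfloor,\qquad\Lambda=(MQ^k)^r,\\
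g=\lceil9r\ln(4rL)\rceil,\qquad\Delta=\Bigl\lceil\log_2\bigl(4b^2(bk^6)^r(ek)^{r+L}\bigr)\Bigr\rceil.
\end{gather*}
A batch will handle $b$ groups for $r+L$ stages. It will use about $x$ tests per group and stage, and aim to shrink each group by the factor $\Lambda$.

\begin{lemma}\label{lem:param}
The parameters satisfy
\begin{gather*}
2\leq r\leq k,\qquad\tfrac23L\leq\lambda\leq L,\qquad k^2\leq b\leq(ek)^{2k},\qquad\Delta=O(k^2\ln k),\\
Q\leq M,\qquad Q\leq q\leq ekQ,\qquad2q^{r+L}\leq\Lambda\leq q^{r+L+\Delta}.
\end{gather*}
\end{lemma}
\begin{proof}
See Appendix \ref{app:param}.
\end{proof}

\paragraph{Labels.}
A \emph{flag} is a pair $(S,A)$ with $A\subseteq S\subseteq[L]$, $|S|=\lambda$ and $|A|=k$. It is \emph{regular} if
\begin{itemize}
\item[(R1)] $A$ meets every set of $g$ consecutive elements of $[L]$, and
\item[(R2)] $|S\cap[\ell]|\geq\ell/2$ for all $\ell$ with $g\leq\ell\leq L$.
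\end{itemize}
A \emph{label} is a sequence of flags $(S_1,A_1),\dots,(S_r,A_r)$ such that $A_1,\dots,A_r$ partition $[L]$. The sets $A_t$ form the schedule. The sets $S_t$ matter only when $\kappa$ is not an integer.

\begin{lemma}\label{lem:labels}
There are $b$ labels consisting of regular flags such that, for each $t\in[r]$, their $t$-th flags are pairwise different.
\end{lemma}
\begin{proof}
Choose a label uniformly at random. By symmetry, each of its flags is uniform among all $B=\binom L\lambda\binom\lambda k$ flags. A uniform flag violates (R1) with probability at most $L(1-1/r)^g\leq1/(4r)$. The variable $|S\cap[\ell]|$ is hypergeometric with mean at least $2\ell/3$. By Hoeffding's inequality for sampling without replacement \cite{hoeffding}, it falls below its mean by $\ell/6$ or more with probability at most $e^{-\ell/18}$. So (R2) fails with probability at most $Le^{-g/18}\leq1/(4r)$. Hence at least half of all labels consist of regular flags.

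Now select such labels greedily. A selected label shares its $t$-th flag, for some $t$, with at most a fraction $r/B$ of all labels. The selection can therefore continue as long as fewer than $B/(2r)$ labels have been selected.
\end{proof}

\paragraph{Groups and addresses.}
Our strategy maintains disjoint sets of items, called \emph{groups}, such that every group contains a defective and every defective lies in a group. The \emph{delay} of a group $G$ after stage $i$ is the least integer $\delta\geq0$ with $|G|\leq2^\delta q^{s-i}$. A group of delay $0$ is \emph{on time}, and any other group is \emph{late}.

A batch starts after a stage $i$ with $s-i\geq r+L+\Delta$, on groups $G_1,\dots,G_b$ that are on time. The items of $G_j$ receive the $j$-th label of Lemma \ref{lem:labels}. Each item also receives an \emph{address}, which consists of $r$ words from $[M]\times[Q]^k$. There are $\Lambda\leq q^{s-i}$ addresses. We distribute them evenly, so that within one group each address is used at most
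\begin{equation}\label{eq:z}
z=\lceil q^{s-i}/\Lambda\rceil\leq2q^{s-i}/\Lambda\leq q^{s-i-r-L}
\end{equation}
times.

\paragraph{Tracks and traces.}
The batch runs $r$ searches, called \emph{tracks}. It has one opening stage for each track, followed by $L$ stages called \emph{rounds}. Consider an item whose $t$-th flag is $(S,A)$ and whose $t$-th word is $f_0f_1\cdots f_k$. Its \emph{trace} on track $t$ after round $\ell$ is
\[
\bigl(S,\;A\cap[\ell],\;f_0f_1\cdots f_{|A\cap[\ell]|}\bigr).
\]
Before round $1$ we use $\ell=0$. The item is \emph{active} on track $t$ in round $\ell$ if $\ell\in A$, and its trace changes only in those rounds. In every round, each item is active on exactly one track.

We use the word trace for any triple $(S,A',u)$ of two sets and a word, whether or not an item has it. For a set $P$ of traces and $f\in[Q]$, put
\[
P^{\ell,f}=\{(S,A'\cup\{\ell\},uf):(S,A',u)\in P\}.
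\]
Each opened track keeps some sets of traces, called \emph{cells}, and one further set, called the \emph{reserve}. Their union is the \emph{list} of the track. An item is \emph{alive} if its current trace on every opened track belongs to the list of that track. Only items that are alive at the start of a stage enter its pools.

\begin{algorithm}[!htbp]
\caption{One batch}\label{alg:batch}
\begin{algorithmic}
\STATE step 1: For $t=1,\dots,r$, open track $t$ in one stage by pooling the items according to their trace on this track. Each trace with a positive pool becomes a cell by itself. The reserve is empty.
\STATE step 2: For $\ell=1,\dots,L$, carry out steps 3 and 4 in one stage, on all tracks at once.
\STATE step 3: Let $a$ be the number of cells of the track. Take an average $2$-partition of every cell and an average $\lceil(b+2w-a)/2\rceil$-partition of the reserve. Call the nonempty parts \emph{pieces}. For each piece $P$ and each $f\in[Q]$, test the pool of items whose trace on this track after round $\ell$ lies in $P^{\ell,f}$.
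\STATE step 4: Move into the reserve every cell that gave rise to a positive pool. Then make every set $P^{\ell,f}$ with a positive pool a new cell.
\STATE step 5: If after any stage some track has more than $b+w$ cells, the batch is \emph{interrupted} at once. If that stage has more than $b+w$ positive pools, return them. Otherwise fix such a track, form one class for each of its cells, and sort the items of the positive pools into the classes by their traces. Put items whose trace is in no cell into the first class. Return the classes.
\STATE step 6: If there is no interruption, the batch is \emph{completed}. Return the $b$ sets of alive items of $G_1,\dots,G_b$.
\end{algorithmic}
\end{algorithm}

The procedure is Algorithm \ref{alg:batch}. When a cell gives a positive pool, another defective may have stayed behind with the old trace. For this reason old traces are kept in the reserve, where they are tested more coarsely. The fewer cells a track has, the more tests it can afford for its reserve. A cell that comes out of the reserve may be large, and repeated halving brings it back to a single trace.

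\subsection{Properties of a Batch}

The following lemmas hold for any number of defectives in $G_1,\dots,G_b$, provided that each group has at least one.

\begin{lemma}\label{lem:inv}
The pools of each stage are disjoint. After each stage, on every opened track, the cells and the reserve are pairwise disjoint, the list contains the traces of all defectives of the batch, and every cell contains the trace of a defective. Every defective of the batch lies in a positive pool in every stage.
\end{lemma}
\begin{proof}
This is clear for the opening stages. Consider round $\ell$. On one track the sets $P^{\ell,f}$ are pairwise disjoint. They are disjoint from the old list, because their traces have $\ell$ in the second entry. For the same reason, the pools of a track contain only items that are active on it. So all pools of the round are disjoint.

The old trace of an active defective lies in some piece. Hence this defective enters a pool, and its new trace enters a new cell. An inactive defective keeps its trace, and no trace ever leaves the list. A new cell contains the trace of a defective because its pool was positive. If an old cell gave no positive pool, then the defectives with traces in it were inactive, and their traces are still in it.
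\end{proof}

\begin{lemma}\label{lem:cost}
As long as the batch is not interrupted, every list has at most $bk^6$ traces. Whether completed or interrupted, the batch uses at most $bLx\bigl(1+O(\ln^2k/k)\bigr)$ tests.
\end{lemma}
\begin{proof}
See Appendix \ref{app:cost}.
\end{proof}

\begin{lemma}\label{lem:out}
The sets returned by a batch are disjoint, each contains a defective, and together they contain all defectives of the batch. Each has delay at most $\Delta$. A completed batch returns $b$ sets whose delays add up to at most $b(1+6r\log_2k)$. An interrupted batch returns more than $b+w$ sets.
\end{lemma}
\begin{proof}
See Appendix \ref{app:out}.
\end{proof}

\subsection{Estimate of Upper Bound}

Let $F=\lceil4q\rceil$. A group is \emph{free} if it does not belong to a running batch. Algorithm \ref{alg:main} runs batches whenever it can, and lets late groups catch up by nested splitting.

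\begin{algorithm}[!htbp]
\caption{The whole strategy}\label{alg:main}
\begin{algorithmic}
\STATE step 1: In stage $1$, test an average $dF$-partition of all items. The positive parts are the first groups.
\STATE step 2: For $i=1,\dots,s-1$, carry out steps 3 and 4.
\STATE step 3: If $s-i\geq r+L+\Delta$, start batches on free groups that are on time, until fewer than $b$ such groups remain.
\STATE step 4: In stage $i+1$, run the next stage of every batch, and test an average $F$-partition of every free group. Replace each free group by its positive parts. Replace the groups of each batch that ends by the sets it returns, which are free.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, for all $d\geq16$, $s\geq2$ and $n\geq4^sd$,
\[
T_d(n,s)\leq ds\,\phi(q)\Bigl(1+C\,\frac{(\ln\ln d)^3}{\ln d}+C\,\frac{\ln^2s}{s^{1/4}}\Bigr).
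\]
The strategy works for any set of at most $d$ defectives, and confirms each of them by an individual test.
\end{theorem}
\begin{proof}
Take
\[
k=\Bigl\lfloor\min\Bigl\{s^{1/4},\;\frac{\ln d}{4\ln\ln d}\Bigr\}\Bigr\rfloor .
\]
Since $\lceil y\rceil\leq\max\{1,2y\}$, all groups are on time after stage $1$. For the same reason, the parts of a free group of delay $\delta$ have delay at most $\max\{0,\delta-1\}$. By \eqref{eq:phi}, $F=O(\phi(q))$. If $k<k_0$, we start no batches and use at most $dsF$ tests. This suffices when $C$ is large, because then $s$ or $d$ is bounded.

Let $k\geq k_0$. By Lemma \ref{lem:out}, no delay exceeds $\Delta$. All batches end by stage $s-\Delta$, so after stage $s$ every group is on time. It is therefore a single item, which was tested alone in the last stage. This proves correctness. The number of groups, with $b$ counted for each running batch, never decreases and never exceeds $d$. We now count the tests.

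\emph{Completed batches.} Each occupies $b$ groups for $r+L$ stages, so there are at most $ds/(bL)$ of them. By Lemma \ref{lem:cost} they use at most $dsx(1+O(\ln^2k/k))$ tests.

\emph{Interrupted batches.} Each raises the number of groups by more than $w\geq b/k$. So there are at most $dk/b$ of them, and they use $O(dk^3x)$ tests.

\emph{Free groups that are on time.} A stage has fewer than $b$ of them, unless it is one of the last $r+L+\Delta$ stages. Together with stage $1$, they use $O\bigl((bs+dk^2\ln k)F\bigr)$ tests.

\emph{Late groups.} Consider the sum of the delays of the free groups. When a free group is split, regard one positive part as its continuation and the others as new groups. Passing from a late group to its continuation lowers the sum by at least $1$. So the number of splittings of late groups is at most the total amount ever added to the sum. A new group adds at most $\Delta$. An interrupted batch that raises the number of groups by $\nu>b/k$ adds at most $(b+\nu)\Delta\leq(k+1)\nu\Delta$. A completed batch adds at most $b(1+6r\log_2k)$. The total is at most
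\[
(k+1)d\Delta+\frac{ds}L(1+6r\log_2k)=O\Bigl(dk^3\ln k+\frac{ds\ln k}k\Bigr),
\]
and each splitting costs at most $F$ tests.

Altogether the number of tests is at most
\[
ds\,\phi(q)\Bigl(1+O\Bigl(\frac{\ln^2k}k+\frac bd+\frac{k^3\ln k}s\Bigr)\Bigr).
\]
By the choice of $k$ we have $s\geq k^4$ and $b\leq(ek)^{2k}\leq(\ln d)^{2k}\leq\sqrt d$. So the error term is $O(\ln^2k/k)$, which gives the theorem.
\end{proof}

\begin{remark}
In the strict model of \cite{dmt}, the strategy must also report when there are more than $d$ defectives. For this it suffices to stop as soon as there are more than $d$ groups. The count above applies up to that moment, with $O(dLx)$ further tests for the batches that run in the final stage. So the same bound holds in the strict model.
\end{remark}

\subsection{Estimate of Lower Bound}

In this subsection $d$ is large and $n\geq d^{s+1}$. Put
\[
N=\lfloor n/d\rfloor,\qquad\zeta=eN^{-1/s}\leq e/d,\qquad K=\ln^3d .
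\]
Fix disjoint sets $X_1,\dots,X_d$ of $N$ items each, and consider only defective sets with one item in each $X_j$. Take an optimal strategy, extend it to exactly $s$ stages, and add to each stage a pool of all untested items. The pools of each stage now partition the items, and at most $T'=T_d(n,s)+s$ tests are used.

In each stage the adversary announces a vector $y=(y_1,\dots,y_d)$, where $y_j$ is the pool that contains the defective of $X_j$. The strategy sees only the set $Y=\{y_1,\dots,y_d\}$ of positive pools. A \emph{position} is the sequence of announcements made so far, and a \emph{play} is a complete sequence of $s$ announcements.

A position determines all earlier pools and the next ones. The defective sets that lead to it form a product $X'_1\times\dots\times X'_d$. (Conditioning on past inputs in order to gain independence is familiar from Willems's converse for channels with feedback \cite{willems}.) Let $m$ be the number of pools in the next stage, and let $p_j(a)$ be the fraction of $X'_j$ that lies in pool $a$. At the end of a play the product has a single element. So the numbers $p_j(y_j)$ of all stages multiply to $N^{-d}$, and along every play
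\begin{equation}\label{eq:identity}
\sum_{\text{stages}}\;\sum_{j=1}^d\ln\frac\zeta{p_j(y_j)}=ds .
\end{equation}

\paragraph{Two quantities attached to a position.}
Let $y^0_1,\dots,y^0_d$ be independent with laws $p_1,\dots,p_d$. Let $\pi_j(a)$ be the probability that $y^0_{j'}=a$ for some $j'\neq j$. Define
\begin{align*}
\bar p_j(a)&=p_j(a)\,\mathbf 1[\zeta/d^2\leq p_j(a)\leq\zeta],&v_j&=\frac1\zeta\sum_a\bar p_j(a)\pi_j(a),\\
\tilde p_j(a)&=p_j(a)\,\mathbf 1[\zeta/d^2\leq p_j(a)\leq\zeta/K],&\theta_j&=\sum_a\tilde p_j(a).
\end{align*}
Call $j$ \emph{isolated} if $v_j<\theta_j/8$, and set
\[
\Gamma=\sum_{j=1}^d\min\{1,v_j\},\qquad\Theta=\sum_{j\text{ isolated}}\theta_j .
\]
Thus $\Gamma$ measures the opportunities for putting two defectives into one pool. The quantity $\Theta$ measures mass that is spread thinly over pools which the other defectives seldom use.

\paragraph{The adversary.}
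For $J\subseteq[d]$ let $Y_J=\{y^0_j:j\in J\}$, and for $j\notin J$ let
\[
V_j=(\zeta^{-1}-1)\sum_{a\in Y_J}\bar p_j(a).
\]

\begin{lemma}\label{lem:J}
At every position there is a set $J$ with $\sum_{j\notin J}\E\ln(1+V_j)\geq\Gamma/14$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:J}.
\end{proof}

Fix such a set $J$ for each position. The adversary samples $y^0$ and puts $y_j=y^0_j$ for $j\in J$. Each $j\notin J$, independently, keeps $y_j=y^0_j$ with probability $1/(1+V_j)$. Otherwise it \emph{jumps} to a pool $a\in Y_J$, chosen with probability proportional to $\bar p_j(a)$. This defines a random play. Note that $Y\subseteq\{y^0_1,\dots,y^0_d\}$.

The next lemma shows that a strategy close to the counting bound needs $\Gamma+\Theta$ to be large on average. The one after it shows that $\Gamma+\Theta$ is a loss against the counting bound.

\begin{lemma}\label{lem:A}
At every position,
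\[
\E\sum_{j=1}^d\ln\frac\zeta{p_j(y_j)}\leq\frac{\zeta m}2+21(\Gamma+\Theta)\ln d .
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:A}.
\end{proof}

\begin{lemma}\label{lem:B}
Let $\Xi$ be the expected sum of $\Gamma+\Theta$ over the $s$ stages of the random play. Then
\[
\zeta T'\geq ds+\frac\Xi{14}-\frac{4ds\ln(2d)}K .
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:B}.
\end{proof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $d_0$ such that, for all $d\geq d_0$, $s\geq1$ and $n\geq d^{s+1}$,
\[
T_d(n,s)\geq\frac{dsq}e\Bigl(1+\frac1{1200\ln d}\Bigr).
\]
\end{theorem}
\begin{proof}
Summing Lemma \ref{lem:A} over the stages and using \eqref{eq:identity}, we get $ds\leq\zeta T'/2+21\,\Xi\ln d$. So either $\zeta T'\geq3ds/2$, or $\Xi\geq ds/(84\ln d)$. In the second case we apply Lemma \ref{lem:B}. In both cases
\[
\zeta T'\geq ds\Bigl(1+\frac1{1176\ln d}-\frac{4\ln(2d)}{\ln^3d}\Bigr).
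\]
Finally $T_d(n,s)=T'-s$ and $1/\zeta\geq(1-1/d)\,q/e$. These two corrections have relative size $O(1/d)$, and the theorem follows for large $d$.
\end{proof}

\subsection{Optimal Estimation of Upper and Lower Bounds}

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(i)] If $d$, $s$ and $n/d$ tend to infinity, then $T_d(n,s)=(1+o(1))\,ds\,\phi(q)$. In particular,
\[
T_d(n,s)=(1+o(1))\cdot
\begin{cases}
e^{-1}ds\,(n/d)^{1/s}&\text{if }s=o(\log(n/d)),\\[2pt]
d\log_2(n/d)&\text{if }s\geq\frac12\log_2(n/d).
\end{cases}
\]
\item[(ii)] There are absolute constants $C$ and $d_0$ such that, for $d\geq d_0$, $s\geq\ln^4d$ and $n\geq d^{s+1}$,
\[
\frac1{1200\ln d}\leq\frac{T_d(n,s)}{e^{-1}ds\,(n/d)^{1/s}}-1\leq\frac{C(\ln\ln d)^3}{\ln d}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The lower bound is Lemma \ref{lem:count}. For $q\geq4$ the upper bound is Theorem \ref{thm:upper}. For $q<4$, use only $s_0=\lfloor\log_4(n/d)\rfloor\leq s$ stages. Then $s_0\to\infty$, and $(n/d)^{1/s_0}$ tends to $4$ from above. So Theorem \ref{thm:upper} gives $(2+o(1))ds_0=(1+o(1))\,d\log_2(n/d)$ tests, and $d\log_2(n/d)=ds\,\phi(q)$. The two special cases follow from \eqref{eq:phi} and the definition of $\phi$.

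(ii) The lower bound is Theorem \ref{thm:lower}. For the upper bound apply Theorem \ref{thm:upper}. Since $q\geq d$, we have $\phi(q)\leq(1+e/d)\,q/e$. Since $s\geq\ln^4d$, we have $s^{-1/4}\ln^2s=O((\ln\ln d)^2/\ln d)$.
\end{proof}

A standard random coding argument shows that the excess in (ii) is caused by the worst-case requirement.

\begin{proposition}\label{prop:random}
Fix $d\geq2$ and $s\geq2$, and let $n\to\infty$. There is a randomized $s$-stage strategy with disjoint pools that always finds the defective set, and whose expected number of tests, for every defective set, is at most
\[
(1+o(1))(s+8d)(d!)^{1/d}(dn)^{1/s}.
\]
For $s\geq d^2$ and large $n$, this is $e^{-1}dsq\,(1+O(\ln d/d))$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:random}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions and Discussions}

When $d$, $s$ and $n/d$ are large, $s$ stages of disjoint pools are asymptotically as good as any adaptive strategy that tests each item at most $s$ times. For large $q$, the factor $e$ between Li's strategy and the counting bound is thus the price of nesting. A relative loss of $(\ln d)^{-1+o(1)}$ remains in the range of Theorem \ref{thm:main}(ii), however many stages are used.

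Several questions are left open. We do not know the leading constant for fixed $d\geq2$ and $s\geq3$, even for $T_2(n,3)$. We do not know the right power of $\ln\ln d$ in Theorem \ref{thm:main}(ii), and we do not claim that the term $s^{-1/4}\ln^2s$ in Theorem \ref{thm:upper} is sharp. The constants in Algorithm \ref{alg:main} are large, so it would be useful to find non-nested strategies that save much more than Proposition \ref{prop:small} at practical sizes. Finally, one may ask how much of the saving survives when tests are noisy.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix

\section{Proof of Lemma \ref{lem:param}}\label{app:param}
\begin{proof}
If $Q=1$, then $\kappa=x\in[2,k]$. If $Q\geq2$, then $k/2<\kappa\leq k$. Hence $2\leq r\leq k$ and $\kappa/r\geq2/3$. This gives $\frac23L\leq\lambda\leq L$, as well as $\lambda\geq2k$ and $L-\lambda<k\leq L/2$. Therefore
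\[
2^k\leq\binom\lambda k\leq\binom Lk\leq(ek)^k,\qquad\binom L\lambda\leq\binom Lk .
\]
The bounds on $b$ and $\Delta$ follow, and so does $M\geq Q\binom\lambda k/(4r)\geq Q$.

By \eqref{eq:beta} and \eqref{eq:phi}, $Q\leq x\leq2\phi(q)\leq q\leq ex\leq ekQ$. Consequently
\[
\Lambda\leq Q^{r+L}(ek)^L\leq q^{r+L}2^\Delta\leq q^{r+L+\Delta}.
\]

It remains to bound $\Lambda$ from below. We have $Q\beta(\kappa)\geq(1-2/k)\beta(x)$. This is trivial for $Q=1$, and for $Q\geq2$ it follows from $Q\beta(\kappa)\geq eQ(\kappa-1)\geq ex(1-2/k)$. Since $\beta(x)/x$ is increasing, $\beta(x)\geq q(1+6\ln k/k)$. For large $k$ we obtain
\[
Q\beta(\kappa)\geq q\,k^{5/(k+1)}.
\]
The entropy estimate for binomial coefficients gives
\[
\binom\lambda k\geq\frac{\beta(\lambda/k)^k}{\lambda+1}\geq\frac{\beta(\kappa)^k}{k^2+1}.
\]
As $\beta(\kappa)\leq ek$, it follows that
\[
MQ^k\geq\frac{(Q\beta(\kappa))^{k+1}}{4ek^2(k^2+1)}\geq\frac{k^5q^{k+1}}{4ek^2(k^2+1)}\geq2q^{k+1}.
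\]
Since $r(k+1)=r+L$, we conclude that $\Lambda\geq2q^{r+L}$.
\end{proof}

\section{Proof of Lemma \ref{lem:cost}}\label{app:cost}
\begin{proof}
Fix a track. If the batch is interrupted, we count the tests of the interrupting stage but disregard the update that follows it.

When a cell moves into the reserve, at least one new cell arises from its pieces. Call one of them its \emph{heir}. Every cell that is not an heir starts a \emph{lineage}, which consists of this cell and its successive heirs. At any time, each lineage that has started has exactly one current cell. So there are at most $b+w$ lineages. Number them in the order in which they start, and let $\omega_j$ be the size of the first cell of lineage $j$.

\emph{Size of the list.} The heir of a cell of size $\omega$ has size at most $\lceil\omega/2\rceil$. Every trace in the $h$-th heir has at least $h$ elements in its second entry. One of these traces belongs to a defective, so $h\leq k$. Hence the cells of lineage $j$ have total size at most $2\omega_j+k+1$. Put
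\[
U_0=0,\qquad U_j=U_{j-1}+2\omega_j+k+1 .
\]
The list is the union of all cells created so far. So it has at most $U_a$ traces when there are $a$ lineages.

We claim that
\begin{equation}\label{eq:omega}
\omega_j\leq1+\frac{2U_{j-1}}{b+2w-j+1}.
\end{equation}
The right side increases with $j$. A lineage that starts in the opening stage has $\omega_j=1$. If lineage $j$ starts from a cell of an earlier lineage $j'$, then $\omega_j\leq\omega_{j'}$, and \eqref{eq:omega} follows by induction. If it starts from the reserve, in a round that began with $a\leq j-1$ cells, then $\omega_j\leq1+2U_a/(b+2w-a)$. This proves the claim.

From \eqref{eq:omega} we get $U_j\leq U_{j-1}\bigl(1+\frac4{b+2w-j+1}\bigr)+k+3$. Since $j\leq b+w\leq2b$,
\[
U_j\leq2b(k+3)\prod_{h=w+1}^{b+2w}\Bigl(1+\frac4h\Bigr)\leq2b(k+3)\Bigl(\frac{b+2w}w\Bigr)^4\leq2b(k+3)(k+2)^4\leq bk^6 .
\]
This is the first assertion. With \eqref{eq:omega} it also gives $\omega_j\leq1+2k^7\leq k^8$.

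\emph{Number of tests.} For $j\in[b+2w]$, let $\ell_j$ be the round at whose end lineage $j$ starts. Put $\ell_j=0$ if it starts in the opening stage, and $\ell_j=L$ if it does not exist. In round $\ell$ we have $b+2w-a=|\{j:\ell_j\geq\ell\}|$. So over all rounds the reserve supplies at most
\begin{equation}\label{eq:reserve}
L+\frac12\sum_{j=1}^{b+2w}\ell_j
\end{equation}
pieces.

Now consider an existing lineage $j$. Each of its cells contains the trace of a defective, and by (R1) this defective is active on the track at least once in any $g$ consecutive rounds. So no cell is current for more than $g$ rounds. After $\lceil8\log_2k\rceil$ halvings the cell is a single trace. The rounds that begin with a larger cell therefore contribute at most $2g\lceil8\log_2k\rceil$ pieces.

Once the cell is a single trace, it is the trace of a defective. Its first entry $S$ comes from a regular flag and is passed on to all heirs. Since $A\subseteq S$ in every flag, the cell gives nonempty pools only in rounds $\ell\in S$ with $\ell>\ell_j$. By (R2) the number of these rounds is at most
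\[
\lambda-|S\cap[\ell_j]|\leq\lambda-\frac{\ell_j}2+\frac g2 .
\]
The term $-\ell_j/2$ cancels the share of $j$ in \eqref{eq:reserve}. If lineage $j$ does not exist, its share is $L/2\leq\lambda$. Hence the number of pieces that give a nonempty pool is at most
\[
L+(b+2w)\Bigl(\lambda+\frac g2+2g\lceil8\log_2k\rceil\Bigr)=b\lambda\Bigl(1+O\Bigl(\frac{\ln^2k}k\Bigr)\Bigr).
\]
Here we used $g=O(r\ln k)$, $\lambda\geq\frac23rk$ and $b\geq k^2$.

Each piece gives at most $Q$ pools, and the opening stage of the track has at most $\binom L\lambda M\leq Qb$ pools. There are $r$ tracks, and $rQ\lambda\leq LQ(\kappa+1/k)\leq Lx(1+1/k)$. The second assertion follows.
\end{proof}

\section{Proof of Lemma \ref{lem:out}}\label{app:out}
\begin{proof}
The statements on disjointness, on defectives and on the number of sets follow from Lemma \ref{lem:inv} and steps 5 and 6. We bound the delays. Let the batch start after stage $i$.

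Suppose that it is completed. Let $c_{j,t}\geq1$ be the number of traces in the final list of track $t$ whose first two entries form the $t$-th flag of the label of $G_j$. For fixed $t$ these flags are different, so $\sum_jc_{j,t}\leq bk^6$. The traces of an item after round $L$ contain its whole address. Hence $G_j$ has at most $z\prod_tc_{j,t}$ alive items. By \eqref{eq:z}, the returned set has delay at most $\lceil\sum_t\log_2c_{j,t}\rceil\leq\Delta$. By concavity, $\sum_j\log_2c_{j,t}\leq6b\log_2k$ for each $t$. So the delays add up to at most $b+6rb\log_2k$.

Suppose that the batch is interrupted after its $h$-th stage, where $1\leq h\leq r+L$. At the start of that stage all lists had size at most $bk^6$. Fix a pool of that stage and a group $G_j$. We claim that the items in their intersection have at most $(bk^6)^rQ^{-h}\Lambda$ different addresses.

If $h\leq r$, then the first letter of each of the first $h$ words takes at most $bk^6$ of its $M\geq Q$ values, and the claim follows. If $h=r+\ell$, then on each track the trace after round $\ell$ takes at most $bk^6$ values. Indeed, it lies in one set $P^{\ell,f}$ on the track of the pool, and in the old list on the other tracks. Together the $r$ traces fix the $r$ first letters and $\sum_t|A_t\cap[\ell]|=\ell$ further letters. The claim follows again.

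By \eqref{eq:z} and $q\leq ekQ$, every pool of that stage has at most
\[
bz\,(bk^6)^rQ^{-h}\Lambda\leq2b\,(bk^6)^r(ek)^{r+L}\,q^{s-i-h}
\]
items. Each returned set lies in a union of at most $b+w\leq2b$ pools, so its size is at most $2^\Delta q^{s-i-h}$.
\end{proof}

\section{Proof of Lemma \ref{lem:J}}\label{app:J}
\begin{proof}
Choose $J\subseteq[d]$ uniformly at random, independently of $y^0$. Fix $j$ and condition on $j\notin J$. Then $\Pr(a\in Y_J)\geq\pi_j(a)/2$, so
\[
\mu:=\E V_j\geq(1-\zeta)v_j/2\geq v_j/3 .
\]
For $a\neq a'$,
\[
\Pr(a\notin Y_J,\;a'\notin Y_J)=\prod_{j'\neq j}\Bigl(1-\frac{p_{j'}(a)}2-\frac{p_{j'}(a')}2\Bigr)\leq\Pr(a\notin Y_J)\Pr(a'\notin Y_J).
\]
Thus $V_j$ is a sum of pairwise negatively correlated indicators with coefficients in $[0,1]$, and $\E V_j^2\leq\mu^2+\mu$. If $\mu>0$, the Cauchy--Schwarz inequality gives
\[
\E\ln(1+V_j)\geq\E\frac{V_j}{1+V_j}\geq\frac{\mu^2}{\E[V_j(1+V_j)]}\geq\frac\mu{2+\mu}\geq\frac{v_j}{6+v_j}\geq\frac{\min\{1,v_j\}}7 .
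\]
If $\mu=0$, then $v_j=0$ and the resulting bound is trivial. Each $j$ lies outside $J$ with probability $1/2$. So the sum in the lemma has average at least $\Gamma/14$ over all $J$.
\end{proof}

\section{Proof of Lemma \ref{lem:A}}\label{app:A}
\begin{proof}
Since $1-e^{-\sigma}\geq\sigma/3$ on $[0,e]$, we have
\begin{equation}\label{eq:pi}
\sigma\leq3\pi_j(a)\qquad\text{whenever}\qquad0\leq\sigma\leq\min\Bigl\{e,\;\sum_{j'\neq j}p_{j'}(a)\Bigr\}.
\end{equation}

An index $j\notin J$ jumps with probability at most $\min\{1,\E V_j\}\leq\min\{1,v_j\}$. After a jump, $\ln(\zeta/p_j(y_j))\leq2\ln d$. So jumps contribute at most $2\Gamma\ln d$ to the expectation. The rest is at most
\[
\sum_{(j,a):\;0<p_j(a)\leq\zeta}p_j(a)\ln\frac\zeta{p_j(a)} .
\]
All terms of this sum are nonnegative. We cover the pairs $(j,a)$ by four classes.

\emph{Class 1: $p_j(a)<\zeta/d^2$.} Each term is at most $2\zeta d^{-2}\ln d$, so the total is at most $2\zeta m\ln d/d$.

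\emph{Class 2: $p_j(a)\geq\zeta/d^2$ and $v_j\geq1$.} Each such $j$ contributes at most $2\ln d$, so the total is at most $2\Gamma\ln d$.

\emph{Class 3: $\zeta/d^2\leq p_j(a)\leq\zeta/K$.} The total is at most $2\ln d\sum_j\theta_j$. If $j$ is not isolated, then $\theta_j\leq8\min\{1,v_j\}$. So the total is at most $(2\Theta+16\Gamma)\ln d$.

\emph{Class 4: $\zeta/K<p_j(a)\leq\zeta$ and $v_j<1$.} Fix a pool $a$ that occurs in this class. A pair with the largest value $p_j(a)$ contributes at most $\zeta/e$. Let $\sigma_a\leq d\zeta\leq e$ be the sum of $p_j(a)$ over the other pairs of the class with this pool. They contribute at most
\[
\sigma_a\ln K\leq\frac\zeta{10}+\frac{3\sigma_a^2\ln^2K}\zeta .
\]
By \eqref{eq:pi}, $\sigma_a\leq3\pi_j(a)$ for every pair $(j,a)$ of the class. Hence $\sigma_a^2\leq3\sum_{j:\,v_j<1}\bar p_j(a)\pi_j(a)$, and $\sum_a\sigma_a^2/\zeta\leq3\Gamma$. The total of the class is at most $(\frac1e+\frac1{10})\zeta m+9\Gamma\ln^2K$.

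For large $d$ we have $\frac1e+\frac1{10}+\frac{2\ln d}d\leq\frac12$ and $9\ln^2K\leq\ln d$. Adding all contributions proves the lemma.
\end{proof}

\section{Proof of Lemma \ref{lem:B}}\label{app:B}
\begin{proof}
\emph{The probability of an announcement.} Fix a position. Given $(y_j)_{j\in J}$, the other coordinates are independent, and for $j\notin J$ the conditional probability that $y_j=a$ equals
\[
\frac{p_j(a)+(\zeta^{-1}-1)\,\bar p_j(a)\,\mathbf 1[a\in Y_J]}{1+V_j}\leq\frac{p_j(a)\,\zeta^{-\mathbf 1[a\in Y_J]}}{1+V_j}.
\]
At most $d-|Y|$ indices $j\notin J$ have $y_j\in Y_J$. Therefore
\begin{equation}\label{eq:prob}
\Pr(y)\leq\zeta^{|Y|}\prod_{j=1}^d\frac{p_j(y_j)}\zeta\prod_{j\notin J}\frac1{1+V_j}.
\end{equation}

\emph{A weight on plays.} We refine the counting argument by following a small set $H\subseteq[d]$ of the defectives, which is fixed for the moment. At each position put
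\[
u_a=\frac K4\sum_{j\in H,\;j\text{ isolated}}\tilde p_j(a),\qquad\zeta_a=\frac\zeta{1+u_a/\zeta}.
\]
Give each play the weight
\[
R=\prod_{\text{stages}}(2d)^{-|H|}\,\frac{\prod_{a\in Y}\zeta_a}{\prod_a(1+\zeta_a)} .
\]
We claim that the weights of all plays add up to at most $1$.

To see this, record three things in each stage: the set of isolated members of $H$, the set $Y$, and the pools $y_j\in Y$ for $j\in H$. The record determines the play, because the sets $Y$ determine the defectives. The record of the earlier stages determines the current pools and the laws $p_j$ for $j\in H$. So the numbers $\zeta_a$ are known once the first entry of the current stage is given. The first entry has at most $2^{|H|}$ values. Given $Y$, the third entry has at most $d^{|H|}$ values. Finally, the sum of $\prod_{a\in Y}\zeta_a$ over all sets $Y$ of pools is $\prod_a(1+\zeta_a)$. Hence the factors of one stage add up to at most $1$ over all continuations of a record, and the claim follows by induction.

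By Jensen's inequality, $\E\ln\bigl(\Pr(\text{play})/R\bigr)\geq0$. We insert \eqref{eq:prob} and \eqref{eq:identity}, and use
\[
\ln\frac\zeta{\zeta_a}\leq\frac{u_a}\zeta,\qquad\ln(1+\zeta_a)\leq\zeta_a\leq\zeta-u_a+\frac{u_a^2}\zeta .
\]
Since every play has at most $T'$ pools, Lemma \ref{lem:J} then gives
\begin{equation}\label{eq:kraft}
ds\leq\zeta T'+s|H|\ln(2d)+\E\sum_{\text{stages}}\Bigl(W-\frac\Gamma{14}\Bigr),
\qquad W=\sum_{a\in Y}\frac{u_a}\zeta-\sum_au_a+\sum_a\frac{u_a^2}\zeta .
\end{equation}

\emph{Averaging over $H$.} Let $H$ contain each index independently with probability $4/K$, independently of the play. Condition on a position, and let the sums over $j$ and $j'$ below run over its isolated indices. Then $\E u_a=\sum_j\tilde p_j(a)$, so $\E\sum_au_a=\Theta$.

Recall that $Y\subseteq\{y^0_1,\dots,y^0_d\}$. So if $\tilde p_j(a)>0$, then $\Pr(a\in Y)\leq\pi_j(a)+\zeta/K$. Hence
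\[
\E\sum_{a\in Y}\frac{u_a}\zeta\leq\sum_j\Bigl(v_j+\frac{\theta_j}K\Bigr).
\]
By \eqref{eq:pi} and $d\zeta\leq e$,
\[
\E u_a^2=\sum_j\tilde p_j(a)\Bigl(\sum_{j'\neq j}\tilde p_{j'}(a)+\frac K4\,\tilde p_j(a)\Bigr)\leq\sum_j\tilde p_j(a)\Bigl(3\pi_j(a)+\frac\zeta4\Bigr).
\]
Thus $\E\sum_au_a^2/\zeta\leq\sum_j(3v_j+\theta_j/4)$. Isolated indices have $v_j<\theta_j/8$, and $K\geq8$. Therefore
\[
\E W\leq\Theta\Bigl(-1+\frac12+\frac1K+\frac14\Bigr)\leq-\frac\Theta8 .
\]
Averaging \eqref{eq:kraft} over $H$, with $\E|H|=4d/K$, proves the lemma.
\end{proof}

\section{Proof of Proposition \ref{prop:random}}\label{app:random}
\begin{proof}
Let $\rho=(d!)^{1/d}$, $m=\lceil\rho(dn)^{1/s}\rceil$ and $n'=\lceil n/m\rceil$, so that $n'\leq2n/m$ for large $n$. Take a uniformly random average $n'$-partition of the items into blocks. Give each block an independent uniform word in $[m]^{s-1}$. In stage $i<s$, pool the blocks by their $i$-th letter.

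Suppose first that each of these stages has $d$ positive pools. In the last stage, test singly all items of every set of $d$ blocks that would give the observed outcomes. Condition on the blocks and words of the defectives. At most $(dn')^j/j!$ sets of $d$ blocks contain exactly $j$ blocks without a defective. Each of them gives the observed outcomes with probability $(j!/m^j)^{s-1}\leq(\rho/m)^{j(s-1)}$. Since $dn'(\rho/m)^{s-1}\leq2$, the expected number of such sets, over all $j\geq0$, is at most $e^2<8$. So the last stage has at most $8dm$ tests in expectation.

Otherwise two defectives have shared a pool, which happens with probability $o(1)$. In this case test singly the items of all blocks that were never in a negative pool. The conditional expected number of these blocks is at most $d+n'(d/m)^{s-1}$, which stays bounded as $n\to\infty$. So this case adds $o(m)$ to the expectation.

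In both cases every defective is tested singly. The expected total is at most $(s-1+8d+o(1))m$. For the last assertion, note that $(dn)^{1/s}=d^{2/s}q$ and that $\rho=\frac de(1+O(\ln d/d))$ by Stirling's formula.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
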